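# Counting and locating jumps in a regression curve when only the average error variance is bounded

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Jump detection has been recommended for unequal error variances on the sole condition that their average converges. We determine what is achievable when this average is at most $\sigma^2$, for an equally spaced design, independent errors, and bounded curves with bounded slope and well separated jumps. Suppose that $|f''|\le L$ between jumps and that all jumps have size at least $d\to0$. Their number can be estimated uniformly consistently if and only if $nd^3\to\infty$. The minimax probability of a wrong count is then
$$\exp\left[-\left\{\frac{(\sqrt5-2)^{1/2}}{72}+o(1)\right\}\frac{nd^3}{L\sigma^2}\right].$$
No logarithmic factor arises from the search over locations, and the exponent is the same for Gaussian errors as for arbitrary ones. Jumps of fixed size can be located only at the minimax rate $n^{-1/2}$. We obtain exact exponents for counting and for locating, for every integer smoothness and every finite power mean of the variances of order at least one. For symmetric errors, one criterion attains the counting exponent without knowing the variance bound or its order. Without symmetry, such adaptation is impossible.

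*Some key words*: Error exponent; Heteroscedasticity; Jump regression analysis; Minimax detection; Optimal kernel; Self-normalization.

## 1. INTRODUCTION

The event that makes a regression curve jump, such as the replacement of an instrument, may also make the nearby observations much noisier. It is therefore useful to know how little must be assumed about the error variances. Xia & Qiu (2015) proposed a jump information criterion for estimating the number of jumps, and analysed it for identically distributed errors. They remarked that their methods also work for unequal variances, provided that $\sum_i\mathrm{var}(Y_i)/n\to\sigma^2$. This condition allows a fixed share of the total variance to fall in one smoothing window. We ask how well jumps can be counted and located under this condition alone.

Existing optimality results place much more structure on the variances. Pein et al. (2017) let a Gaussian variance change together with a piecewise constant mean. Enikeeva et al. (2018) found detection boundaries for a bump accompanied by a change of variance. For piecewise smooth curves, Wu & Zhou (2024) allow dependent nonstationary errors, but with uniformly bounded moments of order above two and a piecewise Lipschitz long-run variance. Fryzlewicz (2024) controls false detections of changes in a piecewise constant median under arbitrary heteroscedasticity. We know of no minimax theory for jumps under a bound on the average variance.

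For equal variances, testing is governed by $L^2$ distances, and searching for the location costs a logarithmic factor (Dümbgen & Spokoiny, 2001; Bibinger et al., 2017). We show that a bound on the average variance replaces $L^2$ by $L^1$ and removes that factor. For curves with a bounded second derivative, the smallest countable jump has order $n^{-1/3}$, instead of the usual $(\log n/n)^{2/5}$. The location rate $(h_n\log n/n)^{1/2}$ that Xia & Qiu (2015) state for equal variances, with bandwidth $h_n$, cannot hold uniformly for any estimator. Jumps also cease to be a negligible part of curve estimation: they raise the minimax mean squared error from $O(n^{-4/5})$ to order $n^{-1/2}$.

Several ingredients are borrowed. The influence function is that of Catoni (2012), and the duality between kernels and hardest pairs of curves follows Donoho (1994). Minimax error exponents were studied in other models by Puhalskii & Spokoiny (1998). Conditioning on the magnitudes of symmetric errors goes back at least to Efron (1969), and finite-sample control of overcounting is used by Frick et al. (2014). Our impossibility result uses the rare-outlier idea of Bahadur & Savage (1956). All proofs are in the Appendix.

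## 2. STATISTICAL METHODS

### 2·1. *Statistical model*

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n\quad(i=1,\ldots,n).$$
The left-continuous curve $f$ has jumps of sizes $d_1,\ldots,d_{m_0}$ at the points of $S=\{s_1,\ldots,s_{m_0}\}$, where $m_0\ge0$ is unknown. Fix an integer $\beta\ge1$ and constants $M\ge L>0$, $\sigma>0$ and $p\in[1,\infty)$.

*Assumption* 1. Between jumps, $|f|\le M$, $|f'|\le M$, and $f^{(\beta-1)}$ is Lipschitz with constant $L$. The points of $S\cup\{0,1\}$ are at least $\Delta$ apart, and $|d_j|\ge d$ for all $j$.

*Assumption* 2. The errors are independent with mean zero, and their variances satisfy $n^{-1}\sum_i\sigma_i^{2p}\le\sigma^{2p}$.

Call these classes $\mathcal F(d,\Delta)$ and $\mathcal E_p(\sigma)$. The error laws, $d\in[0,M]$ and $\Delta\in(0,1/3]$ may depend on $n$, so $m_0$ may grow. The setting of §1 is $\beta=2$, $p=1$. Put
$$q=\frac{2p}{p+1},\qquad q'=\frac{2p}{p-1},$$
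so that $1/q+1/q'=1$ and $2/q=1+1/p$. For a vector $v$, let $\|v\|_{n,q}=(n^{-1}\sum_i|v_i|^q)^{1/q}$, and let $\|v\|_{n,\infty}=\max_i|v_i|$.

### 2·2. *Jump detection when the variance bound is known*

A kernel is a bounded odd function $K$, supported on $[-1,1]$, with $\int_0^1K=1$ and $\int_0^1u^kK(u)\,du=0$ for $1\le k<\beta$. Its noise and bias constants are
$$a=\|K\|_{L^{q'}[0,1]},\qquad b=\int_0^1\left|\int_u^1\frac{(v-u)^{\beta-1}}{(\beta-1)!}K(v)\,dv\right|du .$$
Take a bandwidth $h\in[1/n,\Delta/5]$ and a mesh $\eta\in(0,1)$. For $x$ in the grid $\mathcal G_h=\eta h\mathbb Z\cap[h,1-h]$, call $(x-h,x+h)$ the window of $x$, and define
$$w_i(x)=\frac nh\int_{x_{i-1}}^{x_i}K\Big(\frac{y-x}h\Big)dy,\qquad \theta(x)=\frac1n\sum_iw_i(x)f(x_i).$$
Jensen's inequality gives $\|w(x)\|_{n,q'}\le W_h=2^{1/q'}ah^{-1/q}$. Each $w(x)$ has at most $4nh$ nonzero entries, and each index lies in the support of at most $4/\eta$ of these vectors. Let
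$$B_h=2bLh^\beta+3M\|K\|_\infty/(nh).$$

PROPOSITION 1. *There is a constant $C_K$ such that the following hold under Assumption 1 whenever $C_K\eta<1$. If the window of $x$ contains no jump, then $|\theta(x)|\le B_h$. Each $s_j$ lies in the window of some $x\in\mathcal G_h$ with $|\theta(x)|\ge(1-C_K\eta)|d_j|-B_h$.*

Let $\chi$ be Catoni's odd function, equal to $-\log(1-u+u^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. The next bound has the Gaussian exponent and does not involve the number of statistics scanned.

PROPOSITION 2. *Let $|f|\le M$ and let Assumption 2 hold. Consider finitely many vectors $w^j$, each with $\|w^j\|_{n,q'}\le W$ and at most $nH$ nonzero entries. Suppose that each index lies in at most $N$ supports, where $N\ge1$. For $t>0$, put $\nu^2=W^2(\sigma^2+M^2H^{1/p})$, $\lambda=t/\nu^2$ and*
$$\theta_j=\frac1n\sum_iw_i^jf(x_i),\qquad \hat\theta_j=\frac1{n\lambda}\sum_i\chi(\lambda w_i^jY_i).\tag{1}$$
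*Then*
$$\mathrm{pr}\Big(\max_j|\hat\theta_j-\theta_j|\ge t\Big)\le2e^{6p}(1+M^2/\sigma^2)^pN\exp\{-nt^2/(2\nu^2)\}.$$

Suppose that $t=(1-C_K\eta)d/2-B_h$ is positive, and compute $\hat\theta(x)$ by (1) with $W=W_h$ and $H=4h$. Flag the window of $x$ if $|\hat\theta(x)|>B_h+t$. Let $\hat m$ be the largest number of pairwise disjoint flagged windows.

If all estimation errors are below $t$, Proposition 1 shows that every flagged window contains a jump and every jump lies in a flagged window. Windows containing different jumps are disjoint, so $\hat m=m_0$. Hence
$$\mathrm{pr}(\hat m\ne m_0)\le\frac C\eta\exp\left[-\frac{nt^2}{2W_h^2\{\sigma^2+M^2(4h)^{1/p}\}}\right].\tag{2}$$

The best kernel is determined by
$$\kappa=\inf\{\|\psi\|_{L^q[0,\infty)}:\ \psi(0)=1,\ \psi^{(\beta-1)}\text{ is Lipschitz with constant }1\}.\tag{3}$$
Let $\mathcal K$ be the countable set of kernels obtained on $[0,1]$ as follows: take a step function with dyadic breakpoints and rational values, and add the polynomial of degree below $\beta$ that enforces the moment conditions.

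PROPOSITION 3. (a) *The constant $\kappa$ is positive and is unchanged if* (3) *is restricted to compactly supported $\psi$. Moreover,*
$$\kappa=\sup_{K\in\mathcal K,\ T>0}(1-bT^\beta)T^{1/q}/a.\tag{4}$$

(b) *Let $\beta=2$, $p=1$, $\varphi=(1+\sqrt5)/2$ and $c=\varphi-\varphi^{1/2}$. Then $\kappa=\frac23\varphi^{-3/4}$. The expression in* (4) *equals $\kappa$ at $T=\varphi^{5/4}$ for the kernel of constant modulus $\varphi^2$ that is positive on $(0,1-c)$ and changes sign at $1-c,\,1-c^3,\,1-c^5,\ldots$.*

Accumulating switches of this kind are familiar in optimal control (Fuller, 1960; Zelikin & Borisov, 1994). We verify part (b) directly and claim no novelty for the solution of that extremal problem.

### 2·3. *A criterion when the variance bound is unknown*

For symmetric errors, the data can choose the kernel, the bandwidth and the smallest jump to be sought. The following criterion uses only $\beta,L,M,\Delta$ and a level $\alpha\in(0,1/2]$.

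Enumerate by $k=1,2,\ldots$ the triples $(K,\eta,\gamma)$ with $K\in\mathcal K$, rational $\eta\in(0,1)$ satisfying $C_K\eta<1$, and rational $\gamma>0$. For each $k\le n$, consider the bandwidths $h\in[1/n,\Delta/5]$ that are integer powers of $1+\eta$. Put $\Lambda=\log(n/\alpha)$ and $\tau_h=(nh/\Lambda)^{1/2}$, and let $Z_i$ be $Y_i$ clipped to $[-\tau_h,\tau_h]$. Define
$$V_h(x)=\frac1{n^2}\sum_iw_i(x)^2(|Z_i|+M)^2,\qquad G_h=\max_{x\in\mathcal G_h}\frac Mn\sum_i|w_i(x)|\,1_{\{|Y_i|>\tau_h-M\}}.$$
Call $(k,h)$ admissible if
$$\sum_{h'\ge h}\ \sum_{x\in\mathcal G_{h'}}2\exp\left\{-\frac{\gamma^2h'^{\,2\beta}}{2V_{h'}(x)}\right\}\le2^{-k}\alpha,\tag{5}$$
where $h'$ runs over the bandwidths for $k$. Choose the admissible pair that minimizes
$$D(k,h)=\frac{2(B_h+G_h+\gamma h^\beta)}{1-C_K\eta},$$
and call the minimum $\tilde d$. For this pair, flag the window of $x$ if
$$\Big|n^{-1}\sum_iw_i(x)Z_i\Big|>B_h+G_h+\gamma h^\beta.$$
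Let $\tilde m$ be the largest number of disjoint flagged windows. If no pair is admissible, set $\tilde m=0$ and $\tilde d=\infty$.

## 3. STATISTICAL PROPERTIES

Below, infima run over all estimators, and suprema over $f\in\mathcal F(d,\Delta)$ and errors in $\mathcal E_p(\sigma)$. Define
$$\ell=\Big(\frac d{4L}\Big)^{1/\beta},\qquad I_n(d)=\frac{\kappa^2nd^2(2\ell)^{1+1/p}}{32\sigma^2}.$$

THEOREM 1. *Suppose that $d\to0$ and $d^{1/\beta}=o(\Delta)$. Then $\inf\sup\mathrm{pr}(\hat m\ne m_0)\to0$ if and only if $I_n(d)\to\infty$, and in that case*
$$\inf\sup\mathrm{pr}(\hat m\ne m_0)=\exp[-\{1+o(1)\}I_n(d)].$$
*Both statements also hold if the errors are restricted to be Gaussian. For $\beta=2$ and $p=1$,*
$$I_n(d)=\frac{(\sqrt5-2)^{1/2}}{72}\,\frac{nd^3}{L\sigma^2}.$$

The critical jump size is thus $n^{-\beta/(2\beta+1+1/p)}$. The lower bound uses only two curves and one Gaussian error law, whose average variance is exactly $\sigma^2$ when $p=1$. To first order, therefore, the exponent is not reduced by unknown locations, a growing number of jumps, unknown individual variances or heavy tails.

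For the locations we use the Hausdorff distance $d_H$. It is taken to be zero between two empty sets, and infinite if exactly one set is empty.

THEOREM 2. *Suppose that $r=o(d)$, $r=o(\Delta)$ and $J_n=nd^2(2r)^{1+1/p}/(8\sigma^2)\to\infty$. Then*
$$\inf\sup\mathrm{pr}\{d_H(\hat S,S)>r\}=\exp[-\{1+o(1)\}J_n],$$
*and the same holds if the errors are restricted to be Gaussian.*

The estimator in the proof places each jump where a short robust moving average crosses the midpoint of the levels on its two sides.

COROLLARY 1. *Let $p=1$, and fix $d>0$ and $\Delta$.*

(a) *For $r\to0$, the minimax probability in Theorem 2 tends to zero if and only if $n^{1/2}r\to\infty$.*

(b) *The minimax risk $\inf\sup E\|\hat f-f\|_{n,2}^2$ has exact order $n^{-1/2}$. This order is attained by bin averages that ignore the jumps. Over the jump-free curves in the class, the minimax risk is $O(n^{-2\beta/(2\beta+1)})$.*

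We now turn to the criterion of §2·3.

THEOREM 3. *Let the errors be independent and symmetric about zero.*

(a) *For every $n$ and $f\in\mathcal F(0,\Delta)$, with no moment assumption,*
$$\mathrm{pr}\big[\#\{j:|d_j|>\tilde d\}\le\tilde m\le m_0\big]\ge1-\alpha .$$

(b) *Let $\alpha\to0$ with $\Lambda=o(n)$. For any fixed $p$ and $\sigma$, define $d_n^*$ by $I_n(d_n^*)=\log(1/\alpha)$, and suppose that $(d_n^*)^{1/\beta}=o(\Delta)$. For every $\epsilon\in(0,1)$ and all large $n$, we have $\mathrm{pr}(\tilde m\ne m_0)\le2\alpha$ uniformly over $\mathcal F\{(1+\epsilon)d_n^*,\Delta\}$ and symmetric errors in $\mathcal E_p(\sigma)$. No estimator has this property with $1-\epsilon$ in place of $1+\epsilon$, even if it uses $p$ and $\sigma$.*

(c) *Suppose that $\max_i\sigma_i\le\sigma$ and $(\Lambda/n)^{1/(2\beta+1)}=o(\Delta)$. For some constant $C$ and all large $n$, we have $\mathrm{pr}(\tilde m\ne m_0)\le2\alpha$ uniformly over $\mathcal F\{C(\Lambda/n)^{\beta/(2\beta+1)},\Delta\}$.*

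So one criterion is sharp for every finite $p$, and recovers the usual rate when the variances are bounded. The last theorem shows that symmetry cannot simply be dropped.

THEOREM 4. *Suppose that $\mathrm{pr}(\hat m>0)\to0$ uniformly over jump-free curves satisfying Assumption 1 and over all errors in $\mathcal E_1(\sigma)$. Fix $\sigma_0\in[0,\sigma)$ and $C>0$. There are curves satisfying Assumption 1, with one jump of size $Cn^{-\beta/(2\beta+2)}$, for which $\mathrm{pr}(\hat m>0)\to0$ under independent $N(0,\sigma_0^2)$ errors.*

A method that is valid under the average variance bound alone must therefore miss such jumps even in homoscedastic Gaussian data.

## 4. NUMERICAL ILLUSTRATION

The following values come from the formulae, with $p=1$; no simulation was run. Take $n=1000$ and $\sigma=0.2$, as in Case 1 of Xia & Qiu (2015), who report an average Hausdorff distance of $0.0007$ for a curve with two unit jumps. Now consider two unit steps whose locations differ by $0.01$, and spread the total variance over the ten observations between them. By Lemma A1, the best test between the two steps has error $\Phi(-0.79)\approx0.21$, where $\Phi$ is the standard normal distribution function. Every estimator therefore has expected Hausdorff distance at least $0.0021$ at one of them.

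For $\beta=2$, the local linear kernel $K(u)=4-6u$ on $(0,1]$ has $a=4$ and $b=1/12$. Its best value in (4) is $1/3$, against $\kappa\approx0.4647$, so (2) guarantees only 51% of the optimal exponent. A kernel of constant modulus with one sign change, at $2^{-1/2}$, gives $0.4644$ and is almost optimal.

## APPENDIX

Constants $C$ may change from line to line. They do not depend on $n$, the curve or the error laws.

*Proof of Proposition* 1. Let $\theta_0(x)=h^{-1}\int K\{(y-x)/h\}f(y)\,dy$. Replacing $f(y)$ by $f(\lceil ny\rceil/n)$ gives $\theta(x)$. Within a window this replacement changes $f(y)$ by at most $M/n$, except on a set of length at most $1/n$, where the change is at most $2M$. Hence
$$|\theta(x)-\theta_0(x)|\le3M\|K\|_\infty/(nh).$$
If the window has no jump, Taylor's formula with integral remainder on each side of $x$ gives $|\theta_0(x)|\le2bLh^\beta$.

Near $s_j$, write $f(y)=g(y)+P(y-s_j)1_{\{y>s_j\}}$, where $P$ is the difference of the one-sided Taylor polynomials of degree $\beta-1$. Then $P(0)=d_j$, and $g^{(\beta-1)}$ is Lipschitz with constant $L$ across $s_j$. So $g$ contributes at most $2bLh^\beta$ to $|\theta_0(x)|$. The other term contributes $R\{(x-s_j)/h\}$, where $R(0)=d_j$ and $R$ lies in the span of the functions
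$$v\mapsto\int K(z)(z+v)^k1_{\{z+v>0\}}\,dz\qquad(0\le k<\beta).$$
These functions are Lipschitz and vanish for $|v|\ge1$. Their span is finite-dimensional, so the Lipschitz constant of $R$ is at most $C_K\max|R|$. A grid point within $\eta h$ of a maximizer therefore has $|R|\ge(1-C_K\eta)|d_j|>0$. In particular, its window contains $s_j$. □

*Proof of Proposition* 2. The function $\chi$ satisfies
$$-\log(1-u+u^2/2)\le\chi(u)\le\log(1+u+u^2/2).\tag{A1}$$
It follows that $|\chi(u)-u|\le u^2/2$ and $|\chi(u)|\le\min(|u|,1)$.

Put $I=nt^2/(2\nu^2)$ and $\delta_j=(n\nu^2)^{-1}\sum_i(w_i^j)^2EY_i^2$. By Hölder's inequality,
$$\nu^2\delta_j\le W^2\Big\{n^{-1}\sum_{i:\,w_i^j\ne0}(\sigma_i^2+M^2)^p\Big\}^{1/p}.$$
Minkowski's inequality then gives
$$\delta_j\le1,\qquad\sum_j\delta_j^p\le N(1+M^2/\sigma^2)^p.\tag{A2}$$
The proposition is trivial if $I<4p$, so assume that $I\ge4p$. Let $P_j=\mathrm{pr}(|\hat\theta_j-\theta_j|\ge t)$.

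By (A1) and independence, $E\exp\{\pm n\lambda(\hat\theta_j-\theta_j)\}\le e^{\delta_jI}$. Since $n\lambda t=2I$, we obtain $P_j\le2e^{-I}$.

For small $\delta_j$ we need a better bound. Let $\xi_i=\chi(\lambda w_i^jY_i)$. Then $|\sum E\xi_i-n\lambda\theta_j|\le\delta_jI$, so the event defining $P_j$ implies $|\sum(\xi_i-E\xi_i)|\ge I$. These summands are bounded by 2, and their variances add to at most $2\delta_jI$. Bennett's inequality gives $P_j\le2(e\delta_j)^{I/2}$. If $\delta_j\le e^{-6}$, it follows that
$$P_j\le2(e^2\delta_j)^{I/4}\delta_j^{I/4}\le2e^{-I}\delta_j^p .$$
Thus $P_j\le2e^{6p}\delta_j^pe^{-I}$ for every $j$. Summing and using (A2) completes the proof. □

*Proof of Proposition* 3(a). We use the following fact. If functions on $[0,1]$ satisfy the Lipschitz constraint in (3) and tend to zero in $L^q$, then they tend to zero in $C^{\beta-1}$. Indeed, their Taylor remainders are bounded, so their Taylor polynomials are bounded too, and the Arzelà–Ascoli theorem applies.

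Let $\kappa_T$ be the infimum in (3) on $[0,T]$, and let $\kappa_c$ be the infimum over compactly supported functions. For $T\ge1$, the fact gives $0<\kappa_T\le\kappa\le\kappa_c<\infty$.

A near-minimizer on $[0,T]$ has $\int|\psi|^q=O(1/T)$ on some unit interval. Its derivatives of order below $\beta$ at the left end of that interval are therefore $o(1)$ as $T\to\infty$. Replace $\psi$ on the interval by the Hermite polynomial of degree at most $2\beta-1$ that joins these values to zero, and by zero afterwards. The polynomial has coefficients $o(1)$, so the new function is feasible for large $T$. Hence $\kappa_c\le\kappa_T+o(1)$, and $\kappa_T\to\kappa=\kappa_c$.

For any kernel and any feasible $\psi$,
$$1-bT^\beta\le T^{-1}\int_0^TK(u/T)\psi(u)\,du\le aT^{-1/q}\|\psi\|_q .$$
So the supremum in (4) is at most $\kappa$.

Conversely, the feasible set on $[0,T]$ is convex. The Hahn–Banach theorem gives $w$ with $\|w\|_{q'}=1$ and $\int w\psi\ge\kappa_T$ on that set. The set contains the constant 1 and is invariant under adding multiples of $u^k$ for $1\le k<\beta$. Hence $\int w>0$ and $\int u^kw=0$ for these $k$.

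Put $K(v)=Tw(Tv)/\int w$ on $[0,1]$, so that $a=T^{1/q}/\int w$. By Taylor's formula, the infimum of $\int w\psi$ over the feasible set is $(1-bT^\beta)\int w$. Therefore $(1-bT^\beta)T^{1/q}/a\ge\kappa_T$.

Finally, dyadic averages of $K$ converge to $K$ in $L^1$ and do not increase $a$. Rounding their values and restoring the moments require only corrections that tend to zero uniformly. Since $b$ is continuous in $L^1$, (4) follows on letting $T\to\infty$. □

*Proof of Proposition* 3(b). We reverse time, so that the prescribed value is at $u=1$. Let $g=0$ on $(-\infty,0]$, let $g'(0)=0$, and let $g''=(-1)^k$ on $(c^{2k+2},c^{2k}]$ for $k\in\mathbb Z$. Then $g(c^2u)=-c^4g(u)$. Summing geometric series, and using $c^{-1}+c=2\varphi$ and $c^{-1}-c=2\varphi^{1/2}$, gives
$$g'(1)=\frac{1-c^2}{1+c^2}=\varphi^{-1/2},\qquad g(1)=g'(1)-\frac{1-c^4}{2(1+c^4)}=\varphi^{-1/2}-\varphi^{-3/2}=\varphi^{-5/2}.$$
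Since $(1-c)g'(1)=1-\varphi^{-3/2}$ and $(1-c)^2/2=1-\varphi^{-1/2}$,
$$g(c)=g(1)-(1-c)g'(1)+(1-c)^2/2=0 .$$
Also $g'(c)=c(1-c)^2/(1+c^2)=c\varphi^{-2}>0$.

The function $g$ is convex on $[c,1]$, concave on $[1,1/c]$, and zero at $1/c$. It is therefore positive on $(c,1/c)$. By self-similarity, $\operatorname{sign}g(u)=g''(cu)$ for almost every $u>0$. Consequently $U(u)=c^{-2}g(cu)$ satisfies
$$U''=\operatorname{sign}g,\qquad\operatorname{sign}U=-g'',\qquad U(1)=0,\qquad U'(1)=\varphi^{-2}.$$
For any $\psi$ whose derivative is Lipschitz with constant 1, integration by parts gives
$$\int_{-\infty}^1|\psi|\ \ge\ \int_0^1U''\psi\ \ge\ \varphi^{-2}\psi(1)-\int_0^1|U| .\tag{A3}$$
Equality holds for $\psi=g$, so $g$ is optimal for its value at 1.

Apply (A3) to $\psi(u)=Ag\{1-(1-u)A^{-1/2}\}$, whose $L^1$ norm on $(-\infty,1]$ is $A^{3/2}\int_0^1|g|$. The two outer sides of (A3) touch at $A=1$, so their derivatives in $A$ agree there. This gives $\int_0^1|g|=\frac23\varphi^{-2}g(1)$. Taking $A=1/g(1)$ yields
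$$\kappa=\tfrac23\varphi^{-2}g(1)^{-1/2}=\tfrac23\varphi^{-3/4}.$$
The stated kernel is $K(v)=\varphi^2U''(1-v)$. It has $a=\varphi^2$ and $b=\varphi^2\int_0^1|U|=\varphi^{-5/2}/3$, which give the value $\kappa$ at $T=\varphi^{5/4}$. □

LEMMA A1. *Let $f_0$ and $f_1$ be curves, and suppose that the vector $u_i=f_1(x_i)-f_0(x_i)$ is not zero. There are Gaussian errors with $n^{-1}\sum\sigma_i^{2p}=\sigma^{2p}$ under which the smallest average error of a test between the curves is $\Phi\{-n^{1/2}\|u\|_{n,q}/(2\sigma)\}$.*

*Proof.* Take $\sigma_i^2=\sigma^2(|u_i|/\|u\|_{n,q})^{2-q}$. The constraint holds because $(2-q)p=q$. Observations with $u_i=0$ carry no information. The others have $\sum u_i^2/\sigma_i^2=n\|u\|_{n,q}^2/\sigma^2$, and the Neyman–Pearson lemma gives the result. □

*Proof of Theorem* 1. Suppose first that $I_n(d)$ is bounded away from zero. Then $n\ell d\to\infty$ and $n\ell\to\infty$.

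For the lower bound, take a compactly supported $\psi$ that is feasible in (3), and put
$$u(x)=\tfrac d2\operatorname{sign}(x-\tfrac12)\,\psi(|x-\tfrac12|/\ell),\qquad\operatorname{sign}(0)=-1 .$$
Away from $1/2$, we have $|u^{(\beta)}|\le2L$ almost everywhere. Let $f_0$ be the $\beta$-fold integral from 0 of the bounded function $-u^{(\beta)}/2$, and let $f_1=f_0+u$.

Both curves satisfy the Lipschitz condition. The curve $f_0$ has no jump, and $f_1$ has one jump of size $d$. Their derivatives of order below $\beta$ are $O(\ell)$. As $M\ge L$, both belong to $\mathcal F(d,\Delta)$ for large $n$. By Riemann approximation,
$$\|u\|_{n,q}=\{1+o(1)\}\tfrac d2(2\ell)^{1/q}\|\psi\|_q .\tag{A4}$$
Lemma A1 and Proposition 3(a) now bound the minimax error below by $\Phi[-\{2+o(1)\}^{1/2}I_n(d)^{1/2}]$. This proves the lower bound when $I_n(d)\to\infty$.

If $I_n(d)$ is bounded along a subsequence, increase $d$ along it until $I_n(d)$ is a positive constant. This only shrinks the class, and the error remains bounded away from zero.

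For the upper bound, fix $(K,T)$ nearly attaining (4), fix a small $\eta$, and put $h=T\ell$. Then $h\in[1/n,\Delta/5]$ for large $n$, and
$$t=\tfrac d2\{1-C_K\eta-bT^\beta-o(1)\}.$$
The exponent in (2) has absolute value
$$\{1+o(1)\}\,I_n(d)\left\{\frac{(1-C_K\eta-bT^\beta)T^{1/q}}{a\kappa}\right\}^2 .$$
The last factor can be made arbitrarily close to 1, and the prefactor in (2) does not depend on $n$. The explicit formula follows from Proposition 3(b) and $\varphi^{-3}=\sqrt5-2$. □

*Proof of Theorem* 2. The assumptions imply that $r\to0$ and $nrd\to\infty$. For the lower bound, apply Lemma A1 to the steps of size $d$ at $1/2\pm(r+1/n)$. No set is within Hausdorff distance $r$ of both locations, and $\|u\|_{n,q}=\{1+o(1)\}d(2r)^{1/q}$.

For the upper bound, run the detector of §2·2 with $h=Ar$, where $A\ge2$. Use a fixed kernel and a fixed mesh $\eta$ with $C_K\eta\le1/2$. Since $B_h=o(d)$, the bound (2) is at most $Ce^{-J_n}$ for large $n$ when $A$ is a large enough constant. Outside the exceptional event, a largest disjoint family of flagged windows has centres $z_1,\ldots,z_{m_0}$ with $|z_j-s_j|<h$.

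Fix $\zeta\in(0,1)$. For $x\in\zeta r\mathbb Z\cap[4h,1-4h]$, take as weights the averages over the cells $(x_{i-1},x_i]$ of
$$Q_x(y)=(2r)^{-1}1_{\{|y-x|\le r\}}-(2h)^{-1}1_{\{3h\le|y-x|\le4h\}} .$$
Their norms are at most $W=(2r)^{-1/q}(1+A^{-1/q})$. Their supports have $O(nr)$ points and bounded overlap. Form the statistics (1) with $t=(1-\zeta)d/2$. By Proposition 2, all their errors are below $t$, except with probability at most
$$C\exp[-\{1+o(1)\}(1-\zeta)^2(1+A^{-1/q})^{-2}J_n].$$

If $r\le|x-s_j|\le3h$, the quantity estimated at $x$ is
$$\tfrac12d_j\operatorname{sign}(x-s_j)+O\{h+1/(nr)\}=\tfrac12d_j\operatorname{sign}(x-s_j)+o(d).$$
The statistic then has the sign of $d_j(x-s_j)$. It must therefore change sign between two consecutive grid points in $[z_j-2h,z_j+2h]$. Let $\hat s_j$ be the left point of such a pair. The pair cannot lie entirely in $(-\infty,s_j-r]$ or entirely in $[s_j+r,\infty)$, so $|\hat s_j-s_j|\le(1+\zeta)r$.

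Apply this construction with $r/(1+\zeta)$ in place of $r$. Letting $A\to\infty$ and $\zeta\to0$ after $n\to\infty$ gives the result. □

*Proof of Corollary* 1. Sufficiency in (a) is Theorem 2. By Lemma A1, steps at $1/2\pm Cn^{-1/2}$ cannot be distinguished with error tending to zero, for any fixed $C$. This proves necessity in (a). The squared distance between these steps has order $n^{-1/2}$, so it also proves the lower bound in (b).

For the upper bound, average over bins containing between $k$ and $2k$ consecutive observations. The variance term is at most $\sigma^2/k$. The squared bias is $O(k^2/n^2+m_0k/n)$, where $m_0\le1/\Delta$. Take $k=\lceil n^{1/2}\rceil$.

Without jumps, fit a polynomial of degree $\beta-1$ on each bin. The leverages are $O(1/k)$, so the risk is $O\{1/k+(k/n)^{2\beta}\}$. Optimizing over $k$ completes the proof. □

*Proof of Theorem* 3. (a) Let $e_i$ be $\varepsilon_i$ clipped to $[-\tau_h,\tau_h]$. The difference $Z_i-e_i$ lies between 0 and $f(x_i)$, and equals $f(x_i)$ if $|Y_i|\le\tau_h-M$. Hence $|e_i|\le|Z_i|+M$ and
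$$\Big|n^{-1}\sum_iw_i(x)Z_i-\theta(x)\Big|\le G_h+\Big|n^{-1}\sum_iw_i(x)e_i\Big| .\tag{A5}$$

Condition on $|\varepsilon_1|,\ldots,|\varepsilon_n|$, so that the signs are independent and uniform. Replace $V_{h'}(x)$ in (5) by the smaller quantity $n^{-2}\sum_iw_i(x)^2e_i^2$, computed at bandwidth $h'$. The pairs satisfying the modified inequality form a set that is fixed under the conditioning and contains all admissible pairs.

By Hoeffding's inequality, each modified summand bounds the conditional probability that the last term of (A5) exceeds $\gamma h'^{\,\beta}$ in the corresponding window. Take a union bound for each $k$, and then sum over $k$. With probability at least $1-\alpha$, that term is at most $\gamma h^\beta$ for all admissible pairs and all their grid points.

On this event, Proposition 1 shows that every flagged window contains a jump, and that every jump larger than $\tilde d$ lies in a flagged window. This proves (a).

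(b) Fix a triple, with index $k$; constants may now depend on it. Bernstein's inequality shows that a sum $X$ of independent variables with values in $[0,B]$ satisfies
$$\mathrm{pr}\{X>(1+\eta)EX+C_\eta By\}\le e^{-y}.$$
Apply this with $y=3\Lambda$ to two sums for each window: $\sum_iw_i(x)^2e_i^2$, and the number of indices in the support of $w(x)$ with $|\varepsilon_i|>\tau_h/2$. There are $O(n)$ windows over all bandwidths. For large $n$, all these bounds therefore hold on an event of probability at least $1-\alpha$. We work on this event.

Let
$$v_x=\sigma^{-2}\Big(n^{-1}\sum_{i:\,w_i(x)\ne0}\sigma_i^{2p}\Big)^{1/p}.$$
Then $v_x\le1$ and $\sum_xv_x^p\le C$. We have $(|Z_i|+M)^2\le(1+\eta)e_i^2+C$, $|w_i(x)|\le C/h$ and $\tau_h^2\Lambda=nh$. Together with Hölder's inequality, these give
$$V_h(x)\le(1+\eta)^2\frac{\sigma^2W_h^2v_x}n+\frac C{nh}.\tag{A6}$$
By Chebyshev's inequality, the second sum has mean at most $C\Lambda h^{-1/p}$. Hence, if $\tau_h\ge4M$,
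$$G_h\le\frac{C\Lambda}{nh^{1+1/p}} .\tag{A7}$$

Put $y_x=nV_h(x)/(\sigma^2W_h^2)$. By (A6), $y_x\le(1+\eta)^2v_x+Ch^{1/p}$. There are $O(1/h)$ grid points, so
$$y_x\le\bar y_h=(1+\eta)^2+Ch^{1/p},\qquad\sum_xy_x^p\le C.$$
Define
$$F(h)=\frac{n\gamma^2h^{2\beta}}{2\sigma^2W_h^2\bar y_h}.$$
For $0<z\le1$ and $F\ge p$, we have $e^{-F/z}\le z^pe^{-F}$. So when $F(h)\ge p$, the inner sum in (5) at bandwidth $h$ is at most $Ce^{-F(h)}$. Since $F\{(1+\eta)h\}\ge(1+\eta)F(h)$, the whole left side of (5) is also at most $Ce^{-F(h)}$.

We now choose the triple. Put $d'=(1+\epsilon/2)d_n^*$ and $\ell'=\{d'/(4L)\}^{1/\beta}$. Take $(K,T)$ nearly attaining (4), take $\gamma$ close to $2L(T^{-\beta}-b)$, and take $\eta$ small. Let $h$ be the smallest available bandwidth that is at least $T\ell'$; it exists for large $n$.

Then $h\to0$, and $nh^{2\beta+1+1/p}$ has exact order $\log(1/\alpha)$. It follows that
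$$\frac\Lambda{nh^{\beta+1+1/p}}\le Ch^\beta+Cn^{-\beta/(2\beta+1+1/p)}\log n\to0 .$$
Thus $\tau_h\to\infty$, and both $1/(nh)$ and, by (A7), $G_h$ are $o(h^\beta)$. For any prescribed $\zeta>0$, the choices can therefore be made so that, for large $n$,
$$D(k,h)\le(1+\zeta)d',\qquad F(h)\ge(1-\zeta)I_n(d')\ge(1-\zeta)(1+\epsilon/2)^2\log(1/\alpha).$$
For small $\zeta$, the pair $(k,h)$ is eventually admissible, because $\alpha\to0$. Hence $\tilde d<(1+\epsilon)d_n^*$, and part (a) gives the bound $2\alpha$.

At jump size $(1-\epsilon)d_n^*$, the Gaussian lower bound of Theorem 1 is at least $\alpha^{(1-\epsilon)^2+o(1)}$. This eventually exceeds $2\alpha$.

(c) Use the first triple. With bounded variances, the same Bernstein bounds give $V_h(x)\le C/(nh)$ and, when $\tau_h\ge4M$, $G_h\le C\Lambda/(nh)$. The left side of (5) is then at most $Cn\exp(-nh^{2\beta+1}/C)$. So a bandwidth of the size of a large constant multiple of $(\Lambda/n)^{1/(2\beta+1)}$ is admissible. It has $\tau_h\to\infty$ and $D(1,h)=O(h^\beta)$, and part (a) applies. □

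*Proof of Theorem* 4. Take $f_0$, $f_1$ and $u$ from the proof of Theorem 1, with $p=1$ and $d=Cn^{-\beta/(2\beta+2)}$. By (A4), $n\|u\|_{n,1}^2$ is bounded. Put
$$\mu_i=\frac{|u_i|\,\|u\|_{n,1}}{\sigma^2-\sigma_0^2},\qquad\varepsilon_i=\sigma_0\xi_i+u_i(1-N_i/\mu_i).$$
Here $\xi_i$ is standard normal, $N_i$ is Poisson with mean $\mu_i$, and all these variables are independent. The second term is omitted when $u_i=0$. The errors have mean zero and average variance exactly $\sigma^2$.

The event that every $N_i$ vanishes has probability $\exp\{-n\|u\|_{n,1}^2/(\sigma^2-\sigma_0^2)\}$, which is bounded away from zero. Given this event, data generated from $f_0$ have the law of $f_1(x_i)+\sigma_0\xi_i$. The probability that $\hat m>0$ under this law is therefore at most a constant times the corresponding probability under $f_0$. The latter tends to zero by assumption. □

## REFERENCES

BAHADUR, R. R. & SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* **27**, 1115–1122.

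BIBINGER, M., JIRAK, M. & VETTER, M. (2017). Nonparametric change-point analysis of volatility. *Annals of Statistics* **45**, 1542–1578.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 1148–1185.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238–270.

DÜMBGEN, L. & SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* **29**, 124–152.

EFRON, B. (1969). Student's t-test under symmetry conditions. *Journal of the American Statistical Association* **64**, 1278–1302.

ENIKEEVA, F., MUNK, A. & WERNER, F. (2018). Bump detection in heterogeneous Gaussian regression. *Bernoulli* **24**, 1266–1306.

FRICK, K., MUNK, A. & SIELING, H. (2014). Multiscale change point inference. *Journal of the Royal Statistical Society (Series B)* **76**, 495–580.

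FRYZLEWICZ, P. (2024). Robust narrowest significance pursuit: inference for multiple change-points in the median. *Journal of Business & Economic Statistics* **42**, 1389–1402.

FULLER, A. T. (1960). Relay control systems optimized for various performance criteria. In *Proceedings of the First IFAC Congress*, Moscow.

PEIN, F., SIELING, H. & MUNK, A. (2017). Heterogeneous change point inference. *Journal of the Royal Statistical Society (Series B)* **79**, 1207–1227.

PUHALSKII, A. & SPOKOINY, V. (1998). On large-deviation efficiency in statistical inference. *Bernoulli* **4**, 203–272.

WU, W. & ZHOU, Z. (2024). Multiscale jump testing and estimation under complex temporal dynamics. *Bernoulli* **30**; arXiv:1909.06307.

XIA, Z. & QIU, P. (2015). Jump information criterion for statistical inference in estimating discontinuous curves. *Biometrika* **102**, 397–408.

ZELIKIN, M. I. & BORISOV, V. F. (1994). *Theory of Chattering Control*. Birkhäuser, Boston.
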